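# A Dimension Threshold for Information Leakage in Least-Squares Optimal Diversified Random Tables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fang and Chang showed by counter-examples that the optimality of an ℓ-diversified table can reveal the original. We ask whether this happens to a table with no structure, whose quasi-identifiers are independent uniform points of $[0,1]^d$, unrelated to the sensitive values. The publisher gives each of $n$ blocks the same fixed histogram of sensitive values and minimizes the squared error. The adversary knows the quasi-identifiers and the blocks. The answer has a threshold in $d$. For $d\le2$, a quadratic-time attack determines with certainty the values in all but a vanishing expected fraction of the blocks, up to exchanging equally frequent values within each of $o(n)$ regions. In particular, for a binary attribute with one positive in each block of $\ell\ge3$ tuples, almost every tuple is totally disclosed. For $d\ge3$, every adversary errs on a constant expected fraction of the tuples. However, if different sensitive values have almost everywhere different densities, no matter how close, the attack succeeds in every dimension. In this model the minimality principle excludes no original table, so the leakage is due to optimality.

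**Key words:** Data dissemination, ℓ-diversity, total disclosure, random matching

## 1 Introduction

A publisher who protects a table by ℓ-diversity [15] divides the tuples into blocks and reveals only the histogram of sensitive values in each block. Among the admissible divisions, it prefers the one with the highest utility. Fang and Chang [9] observed that this preference is itself informative, and constructed optimal tables from which a sensitive value can be deduced with certainty. They also distinguished their assumption, that the release is optimal, from the weaker assumption that it cannot be refined (*minimality*).

Their tables are designed to leak. We ask how much optimality reveals about a table drawn at random, when every other source of leakage has been removed. We therefore take the sensitive values independent of the quasi-identifiers, and require all blocks to have the same histogram. Table 1 shows a release that meets this requirement.

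**Table 1.** An optimal table with one cancer patient in each block.

| Block | Ages | Conditions (unordered) |
|---|---|---|
| 1 | 20, 21, 50 | Cancer, Healthy, Healthy |
| 2 | 23, 24, 53 | Cancer, Healthy, Healthy |

Nine originals are compatible with Table 1, and the release is minimal for all nine. It has the least squared error for only one of them, in which the patients are aged 50 and 53. This looks like an accident of the data, since each patient is far from the rest of the block. We show that with one or two attributes the optimization creates this situation in almost every block.

All our results concern a fixed block histogram, the squared-error utility, and an adversary who knows the quasi-identifiers and the blocks. Let $d$ be the number of quasi-identifier attributes, and let the number $n$ of blocks grow.

1. For uniform data and $d\le2$, all but $o(n)$ blocks in expectation are inverted, up to exchanges of equally frequent values in $o(n)$ regions (Theorem 3).
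2. For uniform data and $d\ge3$, an expected $\Omega(n)$ blocks remain completely hidden, even from an adversary who knows every sensitive value outside the block (Theorem 4).
3. For every $d$, if the sensitive values have pairwise almost everywhere different densities, then with high probability all but $\varepsilon n$ blocks are inverted, with a number of regions that does not grow with $n$ (Theorem 6).

Section 2 reviews earlier work and Section 3 fixes the model. Sections 4.1 and 4.2 formulate the leakage and give the attack. Sections 4.3 to 4.5 prove the three results, and Section 5 concludes.

## 2 Related Work

Attacks that use knowledge of the anonymization method were introduced by Wong et al. [17], Zhang et al. [20], and Fang and Chang [9]. Xiao et al. [18] designed algorithms that resist an adversary who knows everything except the sensitive values. This is also our adversary. Cormode et al. [7] showed that many algorithms are unaffected by such attacks, and that for a class of symmetric algorithms the adversary's belief grows by at most a small constant factor. For the optimal algorithm in our model with $d\le 2$ and one positive among $\ell\ge3$, the belief grows from $1/\ell$ to $1$ for almost every positive tuple.

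Cohen [6] proved strong attacks on all minimal hierarchical $k$-anonymizers. His adversary needs no table of quasi-identifiers, but the attacks use specially chosen distributions and hierarchies with $\omega(\log n)$ attributes. Kifer [13] learns correlations from the release and uses them against it. Our Theorem 3 concerns the uniform distribution, where there is no correlation to learn and minimality excludes nothing. We know of no earlier result that locates a threshold for the leakage of optimality.

With two tuples per block, the publisher solves the random bipartite matching problem. Ajtai et al. [1] found that its cost has an extra logarithm in the plane. Caracciolo et al. [5] predicted the exact constant by linearization, and Ambrosio et al. [4] proved it. The error term was sharpened in [2], and the optimal map to the uniform measure was approximated in [3]. Our planar proof adapts the method of these papers, including the Hessian estimate of [2], to blocks with an arbitrary histogram. Huesmann et al. [12] proved a related planar obstruction: there is no stationary ergodic cyclically monotone matching of two independent Poisson processes. These works take the colours of the points as given, whereas we ask whether the colours can be recovered from the matching. Lemma 1 is a form of the classical connection between monotone and Lipschitz maps [16]. The last step of Theorem 4 is a finite version of deletion tolerance for point processes [11].

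## 3 Background and Notations

### 3.1 Tables and Diversity

Fix $d\ge1$, $m\ge2$, and positive integers $c=(c_1,\dots,c_m)$ with sum $k$. Unless stated otherwise, constants depend only on $d$ and $c$.

A table of size $n$ is a pair $T=(X,\sigma)$. Here $X$ is a set of $kn$ points of $[0,1]^d$, and $\sigma:X\to\{1,\dots,m\}$ gives the sensitive value $s$ to exactly $N_s=c_sn$ of them. We identify a tuple with its quasi-identifier $x$, and write $X_s=\sigma^{-1}(s)$. In a *uniform table*, the points of $X_1,\dots,X_m$ are all independent and uniform.

A *$c$-partition* divides $X$ into $n$ blocks, each with exactly $c_s$ tuples of value $s$. The values can be assigned to the tuples of a block in $M=k!/\prod_s c_s!$ ways.

### 3.2 Utility Function and Optimal Table

Let $z_B$ be the centroid of a block $B$. The utility of a partition $P$ is the negative of its squared error, the usual measure in microaggregation [8]:

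$$\operatorname{cost}(P)=\sum_{B\in P}\sum_{x\in B}|x-z_B|^2=\sum_{x\in X}|x|^2-k\sum_{B\in P}|z_B|^2 .\tag{1}$$

The adversary sees $T^*=\mathcal G(T)=(X,P)$, where $P$ is the $c$-partition of least cost. Following [9], $\mathcal G^{-1}(T^*)$ is the set of assignments $\sigma'$ for which $P$ is an optimal $c$-partition.

Different partitions have different cost polynomials, so ties have probability zero in all our models. For a uniform table, the conditional law of $\sigma$ given $T^*$ is therefore uniform on $\mathcal G^{-1}(T^*)$.

**Remarks.** Splitting a block never increases the cost. Hence, when $\gcd(c_1,\dots,c_m)=1$, we get the same optimum if blocks of any size are allowed, provided that they have the proportions of the whole table. This requirement is $t$-closeness [14] with $t=0$. For $c=(1,\dots,1)$ it is entropy $m$-diversity on a table with $m$ values, as in Lemma 2 of [9]. For $c=(1,\ell-1)$ it says that at most a fraction $1/\ell$ of each block is positive, on a table with prevalence $1/\ell$.

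No block of a $c$-partition can be split into blocks with histogram $c$. Thus $P$ is minimal for all $M^n$ assignments compatible with it.

### 3.3 Known Results

We use three published results. Below, $W_2$ is the quadratic Wasserstein distance.

**Fact A** ([2], Theorem 1.2). If $\mu_N$ is the empirical measure of $N$ independent uniform points of $[0,1]^2$, then
$$N\,\mathbb E\,W_2^2(\mu_N,\mathrm{Leb})=\frac{\log N}{4\pi}+O\big(\sqrt{\log N\log\log N}\big).$$

**Fact B** ([10], Theorem 1.1). Let $d\ge3$. The least sum of squared distances in a matching of two independent uniform $n$-point samples of $[0,1]^d$ has expectation $O(n^{1-2/d})$.

**Fact C** ([19]). Suppose that $\Gamma\subset\mathbb R^d\times\mathbb R^d$ is monotone, meaning $\langle x-x',z-z'\rangle\ge0$ for all $(x,z),(x',z')\in\Gamma$. Then for Lebesgue almost every $x$ there is at most one $z$ with $(x,z)\in\Gamma$.

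## 4 Information Leakage

### 4.1 Formulation of Leakage

The histogram of a block suggests the belief $c_s/k$ that a given tuple has value $s$. As in [9], the tuple suffers *total disclosure* if knowledge of optimality raises this belief to $1$.

We call $T^*$ *$(b,q)$-inverted* if, after at most $b$ blocks are set aside, the others can be divided into at most $q$ *regions* with the following property. For every region and every $\sigma'\in\mathcal G^{-1}(T^*)$, there is a permutation $\tau$ of the values such that $\sigma'=\tau\circ\sigma$ on that region.

Such a permutation must satisfy $c_{\tau(s)}=c_s$. The definition has three consequences.

1. If $c_s$ differs from every other $c_t$, then all tuples of value $s$ in the regions suffer total disclosure. If $c_1,\dots,c_m$ are distinct, all tuples in the regions do.
2. For any $c$, knowing one block discloses its whole region. Suppose the adversary learns each tuple's value independently with probability $\theta$. Since $L(1-\theta^k)^L\le\theta^{-k}$ for a region of $L$ blocks, at most $b+q\theta^{-k}$ blocks remain undisclosed in expectation.
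3. We have $\log|\mathcal G^{-1}(T^*)|\le b\log M+q\log m!$, compared with $n\log M$ under minimality.

### 4.2 The Attack

**LEMMA 1** *Let $B\neq B'$ be blocks of size $k$ with centroids $z,z'$. Exchanging $x\in B$ with $x'\in B'$ lowers the cost by*
$$\tfrac2k|x-x'|^2-2\langle z-z',x-x'\rangle.\tag{2}$$
*If the blocks belong to an optimal $c$-partition and $x,x'$ have the same value, then*
$$|x-x'|^2\le k\langle z-z',x-x'\rangle,\qquad\text{and hence}\qquad|x-x'|\le k|z-z'|.\tag{3}$$

*Proof:* The centroids become $z-(x-x')/k$ and $z'+(x-x')/k$. Substituting into (1) gives (2). An exchange of equal values produces another $c$-partition, so at an optimum (2) is not positive. □

For two blocks $B,B'$ of $T^*$, the adversary forms the bipartite graph that joins $x\in B$ to $x'\in B'$ when $|x-x'|\le k|z_B-z_{B'}|$. The blocks are *linked* if this graph has exactly $m$ connected components.

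By (3), for every $\sigma'\in\mathcal G^{-1}(T^*)$, each of the $m$ value classes of $\sigma'$ in $B\cup B'$ is connected. So for linked blocks the value classes are exactly the components. The attack tests all pairs of blocks and follows the links. It takes $O(n^2)$ time, never errs, and does not use the distribution of the data.

**Example.** In Table 1 the centroids differ by 3, so the threshold is 9. The components are $\{20,21,23,24\}$ and $\{50,53\}$. Only the second has the right size to be "Cancer", and the table is inverted.

Call a block *$\rho$-narrow* if it contains two tuples with different values at distance at most $2k\rho$. Let $b(\rho)$ be the number of such blocks.

**LEMMA 2** *Let $\rho>0$ and $q=\lceil\sqrt d/\rho\rceil^d$. Then $T^*$ is $(b(\rho)+q,\,q)$-inverted, with regions that are connected by links.*

*Proof:* Cut the cube into $q$ cells of diameter at most $\rho$, and place each block in the cell of its centroid. Set aside the cells that hold a single block or only narrow blocks. This removes at most $q+b(\rho)$ blocks.

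In any other cell, fix a block $B$ that is not narrow, and let $B'$ be another block of the cell. By (3), each $x'\in B'$ is joined to the tuples of $B$ that share its value. If it were also joined to a tuple with another value, $B$ would contain two tuples with different values within distance $2k\rho$. Hence $B$ and $B'$ are linked.

Every $\sigma'\in\mathcal G^{-1}(T^*)$ therefore equals $\tau\circ\sigma$ on $B\cup B'$ for some permutation $\tau$. This $\tau$ is determined by $\sigma'$ on $B$, so it is the same throughout the cell. □

### 4.3 Results for One or Two Attributes

By Lemma 2, it suffices to show that tuples with different values in a block are usually much further apart than $n^{-1/d}$.

**THEOREM 3** *Let $T$ be a uniform table of size $n$ with $d\le2$. Then $\mathcal G(T)$ is $(b,q)$-inverted by the attack of Section 4.2, where*
$$\mathbb E\,b+q=\begin{cases}O(n^{3/4})&\text{if }d=1,\\[2pt] O\big(n\,(\log\log n/\log n)^{1/6}\big)&\text{if }d=2.\end{cases}$$

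*Proof for $d=1$:* By (3), tuples with equal values in different blocks are ordered in the same way as their centroids. So the $i$-th block contains the points of $X_s$ with ranks $(i-1)c_s+1,\dots,ic_s$.

The $r$-th smallest of $N$ uniform points has density $N\Pr[\mathrm{Bin}(N-1,y)=r-1]$ at $y$. By Stirling's formula this is $O(N/\sqrt{\min(r,N+1-r)})$. Since the samples $X_s$ are independent, the $i$-th block is narrow with probability $O(\rho n/\sqrt{\min(i,n+1-i)})$. Summing gives $\mathbb E\,b(\rho)=O(\rho n^{3/2})$. Take $\rho=n^{-3/4}$ in Lemma 2. □

*Proof for $d=2$:* We approximate the displacement $x-z_B$ by the gradient of an explicit random function, and then show that the gradients for different values are rarely close.

*Step 1: The functions.* Put $K=\sqrt n/\log^2n$ and $\eta=\sqrt{\log n\log\log n}$. For $j\in\mathbb Z_{\ge0}^2$ with $0<|j|\le K$, let $\psi_j(x)$ be $\cos(\pi j_1x_1)\cos(\pi j_2x_2)$, normalized in $L^2([0,1]^2)$, and let $\lambda_j=\pi^2|j|^2$. These functions are orthonormal, have mean zero, and satisfy $\int|\nabla\psi_j|^2=\lambda_j$. Define
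$$g(x,y)=\sum_j\frac{\psi_j(x)\psi_j(y)}{\lambda_j},\qquad\Lambda=\sum_j\frac1{\lambda_j}=\frac{\log n}{4\pi}+O(\log\log n).$$
Then
$$\int g(x,y)\,dy=0,\qquad\int g(x,x)\,dx=\iint|\nabla_xg(x,y)|^2\,dx\,dy=\Lambda.\tag{4}$$
For $r=1,2,3$, the $r$-th derivatives of $g$ in $x$ are $O(K^r)$. Set
$$f_s(x)=\frac1{N_s}\sum_{y\in X_s}g(x,y),\qquad f=\frac1k\sum_sc_sf_s,\qquad\varphi_s=f_s-f.$$
Thus $\sum_sc_s\varphi_s=0$. By (4), only the diagonal terms contribute to the expectations
$$\mathbb E\sum_{x\in X_s}f_s(x)=\mathbb E\sum_{x\in X}f(x)=\Lambda.\tag{5}$$

Let $H=\max_s\sup_x\|\nabla^2f_s(x)\|$. At a fixed point, an entry of $\nabla^2f_s$ is an average of $N_s$ independent centred variables. They are bounded by $O(K^2)$ and, by orthonormality, have variance $O(K^2)$. By Bernstein's inequality, the entry exceeds $1/(4\log n)$ in absolute value with probability $e^{-\Omega(\log^2n)}$. A union bound over a grid of mesh $n^{-2}$, together with the bound on third derivatives, gives
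$$\Pr[H>1/\log n]=O(n^{-10}).$$
Also $H=O(n)$ always. Consequently $\mathbb E[HS]=O(1)$ for any random variable $S$ with $0\le S\le2kn$ and $\mathbb ES=O(\log n)$.

*Step 2: The optimal cost.* We show that
$$\mathbb E\operatorname{cost}(P)\le(m-1)\Lambda+O(\eta).\tag{6}$$
Cut the square into $n$ cells of area $1/n$ and diameter $O(n^{-1/2})$. Choose a uniform point in each cell, independently of $T$, and call this set $V$. Its empirical measure is within $O(n^{-1/2})$ of Lebesgue measure in $W_2$.

For each $s$, assign $X_s$ to $V$ with least squared error, giving $c_s$ tuples to each point. Let $w(x)$ be the point that receives $x$, and let $S=\sum_x|x-w(x)|^2$. The transport problem has an integral optimum, so Fact A and the triangle inequality for $W_2$ give $\mathbb ES\le m\Lambda+O(\eta)$.

The tuples assigned to $w$ form a block, with centroid $z_w$. These blocks form a $c$-partition of cost $S-k\sum_w|z_w-w|^2$. Using $|u|^2\ge2\langle u,v\rangle-|v|^2$ and then Taylor's formula,
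$$\begin{aligned}k\sum_w|z_w-w|^2&\ge2\sum_x\langle\nabla f(w(x)),x-w(x)\rangle-k\sum_w|\nabla f(w)|^2\\&\ge2\sum_xf(x)-2k\sum_wf(w)-HS-k\sum_w|\nabla f(w)|^2.\end{aligned}$$
By (4) and (5), the last line has expectation $2\Lambda-0-O(1)-\Lambda$. This proves (6).

*Step 3: The displacements.* For a tuple $x$ in a block $B$ of $P$, let
$$\xi(x)=x-z_B-\nabla\varphi_{\sigma(x)}(x).$$
Since $B$ has histogram $c$, we have $\sum_{x\in B}\varphi_{\sigma(x)}(z_B)=0$. Taylor's formula then gives
$$\sum_{B}\sum_{x\in B}\langle\nabla\varphi_{\sigma(x)}(x),x-z_B\rangle\ge\sum_x\varphi_{\sigma(x)}(x)-H\operatorname{cost}(P).$$
Expanding the square,
$$\sum_x|\xi(x)|^2\le(1+2H)\operatorname{cost}(P)-2\sum_x\varphi_{\sigma(x)}(x)+\sum_x|\nabla\varphi_{\sigma(x)}(x)|^2.\tag{7}$$

By (5), $\mathbb E\sum_x\varphi_{\sigma(x)}(x)=(m-1)\Lambda$. For the last sum, write $\varphi_s=\sum_y\alpha_y\,g(\cdot,y)$, where
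$$\alpha_y=\frac{\mathbf 1[\sigma(y)=s]}{N_s}-\frac1{kn},\qquad\sum_y\alpha_y^2=\frac1{N_s}-\frac1{kn}.$$
Given $x\in X_s$, the terms with $y\ne x$ are independent and centred. So (4) yields
$$\mathbb E|\nabla\varphi_s(x)|^2\le\Big(\frac1{N_s}-\frac1{kn}\Big)\Lambda+O(K^2/n^2).$$
The sum over all tuples is at most $(m-1)\Lambda+O(1)$. By (6), the leading terms in (7) cancel, and
$$\mathbb E\sum_x|\xi(x)|^2=O(\eta).\tag{8}$$

*Step 4: Few blocks are narrow.* Let $a\ge1$ and $\rho=a/(2k\sqrt n)$. By (8), the expected number of blocks containing a tuple with $|\xi(x)|>a/\sqrt n$ is $O(n\eta/a^2)$.

Consider any other narrow block. It contains $x\in X_s$ and $y\in X_t$ with $s\ne t$ and $|x-y|\le a/\sqrt n$. We have
$$\nabla f_s(x)-\nabla f_t(x)=(x-y)-\xi(x)+\xi(y)+\nabla\varphi_t(y)-\nabla\varphi_t(x).$$
Outside the negligible event $H>1/2$, this implies
$$|\partial_1f_s(x)-\partial_1f_t(x)|\le4a/\sqrt n.\tag{9}$$

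It remains to count the tuples satisfying (9). Condition on $X_s$. Then $\partial_1f_t(x)$ is an average of $N_t$ independent centred variables, bounded by $O(K)$, each with variance
$$v(x)=\sum_j(\partial_1\psi_j(x))^2/\lambda_j^2.$$
Suppose both coordinates of $x$ lie in $[n^{-1/4},1-n^{-1/4}]$. This excludes $O(n^{3/4})$ tuples in expectation. For $u$ in that interval and an integer $L\ge n^{1/4}$,
$$\Big|\sum_{L\le i<2L}\cos2\pi iu\Big|\le\frac1{\sin\pi u}\le\frac L2.$$
So the sums of $\sin^2\pi iu$ and of $\cos^2\pi iu$ over this range are both at least $L/4$. Hence the indices $j\in[L,2L)^2$ contribute $\Omega(1)$ to $v(x)$ whenever $L\le K/3$. Summing over powers of two gives $v(x)=\Omega(\log n)$.

By the Berry–Esseen theorem, (9) has conditional probability $O\big((a+K/\sqrt n)/\sqrt{v(x)}\big)=O(a/\sqrt{\log n})$. Altogether,
$$\mathbb E\,b(\rho)=O\big(n\eta/a^2+na/\sqrt{\log n}+n^{3/4}\big),\qquad q=O(n/a^2).$$
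Take $a=(\eta\sqrt{\log n})^{1/3}$ and apply Lemma 2. □

**Remark.** The proof uses optimality only through (3) and (6). For $d=2$ it therefore applies, with the bound $o(n)$, to any algorithm whose output admits no improving exchange and whose expected cost is within a factor $1+o(1)$ of the expected optimum. One only replaces $\eta$ by a suitable $o(\log n)$. For $d=1$, the absence of an improving exchange is enough.

### 4.4 Results for Three or More Attributes

We now show that no attack achieves the same on uniform tables when $d\ge3$. Call a block *free* if all $M$ assignments of values to its tuples, with $\sigma$ unchanged elsewhere, belong to $\mathcal G^{-1}(T^*)$. No tuple of a free block suffers total disclosure.

**THEOREM 4** *Let $d\ge3$. There is $\alpha>0$ such that, for a uniform table of sufficiently large size $n$, the expected number of free blocks is at least $\alpha n$. Consequently $\mathbb E\log|\mathcal G^{-1}(T^*)|\ge\alpha n\log M$. Moreover, every adversary guesses at least $\alpha n$ values wrongly in expectation, even if each guess may use all true values outside the block of the target.*

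*Proof:* Freeness is a global property, since changing one block could make a distant rearrangement profitable. We obtain it by deleting the surroundings of a block. The deleted blocks then serve as a certificate that no such rearrangement exists.

Write $U(p,r)$ for the closed ball with centre $p$ and radius $r$, and $e_1,\dots,e_d$ for the unit vectors. Put $A=10k\sqrt d$ and $R=6kA^2$.

**LEMMA 5** *Let $P$ be an optimal $c$-partition of a table $T$. Suppose that $P$ has a block $B_0\subset U(o,\delta)$, and a block $B_p\subset U(p,\delta)$ for each of the $2d$ points $p=o\pm A\delta e_i$. Let $D\subset P\setminus\{B_0\}$ contain every block other than $B_0$ that meets $U(o,R\delta)$. After the tuples of $D$ are deleted, $P\setminus D$ is optimal and $B_0$ is free.*

*Proof of the lemma:* Scale so that $o=0$ and $\delta=1$. The partition $P\setminus D$ is optimal for the reduced table, since any improvement of it would improve $P$.

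Let $\sigma'$ rearrange the values within $B_0$, and let $Q$ be a $c$-partition of the reduced table for $\sigma'$. We must show that $\operatorname{cost}(Q)\ge\operatorname{cost}(P\setminus D)$. If $B_0\in Q$, then $Q$ is also a $c$-partition for $\sigma$, and we are done.

Otherwise, choose a permutation $\kappa$ of $B_0$ with $\sigma(\kappa x)=\sigma'(x)$, and replace each $x\in B_0$ by $\kappa x$ in $Q$. This gives a $c$-partition $Q'$ for $\sigma$. Among the blocks of $Q'$ that meet $B_0$, let $B$ have the centroid $z$ of largest norm, and put $Z=|z|$. The replacement moves the centroids by a total distance of at most 2. So by (1),
$$\operatorname{cost}(Q')\le\operatorname{cost}(Q)+4k(Z+1).\tag{10}$$

The block $B$ contains a tuple of $B_0$. Since $B\neq B_0$, it also contains a tuple of norm greater than $R$. Choose $p=\pm Ae_i$ with $\langle z,p\rangle\ge AZ/\sqrt d=10kZ$. The block $B_p$ belongs to $D$, and its centroid $z'$ satisfies $|z'|\le A+1$.

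In the $c$-partition $Q'\cup D$ of $T$, we exchange a tuple $x\in B$ with a tuple $x'\in B_p$ of the same value. There are two cases.

1. $Z\ge A^2$. Take $x\in B\cap B_0$. Then $|x'-x-p|\le2$, so the gain (2) is at least
$$2\langle z-z',x'-x\rangle\ge2(10k-2)Z-2(A+1)(A+2)\ge16kZ>4k(Z+1).$$
2. $Z<A^2$. Take $x\in B$ with $|x|>R$. Then $|x-x'|\ge3kA^2$ and $|z-z'|\le2A^2$, so the gain is at least
$$2|x-x'|\big(|x-x'|/k-2A^2\big)\ge6kA^4>4k(Z+1).$$

In both cases, (10) and the optimality of $P$ give $\operatorname{cost}(P)<\operatorname{cost}(Q)+\operatorname{cost}(D)$. This proves the lemma. □

We return to the theorem, and measure lengths in units of $n^{-1/d}$. Take a uniform table of size $n'$, where $n\le n'\le2n$. Its expected optimal cost is $O(n)$ in these units. To see this, split the table by index into $k$ single-valued samples of size $n'$, match each sample to the first, and use Fact B.

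Let $o$ be an independent uniform point of the concentric cube of half the side. Fix $r,t>0$ and a point $p$ at a fixed offset from $o$. For large $n$, the following hold with constants that do not depend on $r$, $t$ or the offset.

(a) The number of tuples in $U(p,r)$ is binomial with mean $\Theta(r^d)$.

(b) The ball $U(p,r)$ meets a block of diameter greater than $t$ with probability $O(r^d/t^2)$.

For (b), such a block costs at least $t^2/2$, so these blocks contain $O(n/t^2)$ tuples in expectation. Given the table, each tuple lies in $U(p,r)$ with probability $O(r^d/n)$.

Using (a) and (b), choose constants $\delta,J,r_1,r_2$ in this order, with $r_1\ge R\delta$, so that each of the following events has probability at least $0.9$.

1. Each of the $2d+1$ balls of radius $\delta$ in Lemma 5 contains a block. (First take $r$ so that balls of radius $r$ are rarely empty, and then take $\delta$ much larger.)
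2. The ball $U(o,R\delta)$ contains at most $J$ tuples.
3. The ball $U(o,r_1)$ contains at least $k(J+1)$ tuples.
4. Every block that meets $U(o,r_1)$ lies inside $U(o,r_2)$.

These constants do not depend on $n$ or $n'$, so we may set $n'=n+J$. With probability at least $0.6$, all four events hold. Lemma 5 then applies to a set $D$ of exactly $J$ blocks inside $U(o,r_2)$. Deleting them leaves a table of size $n$ with a free block inside $U(o,\delta)$.

There are at most $(2kn)^{kJ}$ choices for the indices of the deleted tuples. Fix one choice, and condition on $o$. These tuples all lie in $U(o,r_2)$ with probability $O(n^{-kJ})$, and the remaining tuples form an independent uniform table of size $n$. By the union bound, a uniform table of size $n$ has a free block inside $U(o,\delta)$ with probability $\Omega(1)$.

On the other hand, if that table has $F$ free blocks, the conditional probability of this event is $O(F/n)$. Hence $\mathbb EF\ge\alpha n$ for some $\alpha>0$.

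Finally, whether a block is free is determined by $T^*$ and the values outside it. Given this information, the assignment on a free block is uniform over $M$ possibilities. Each of its $k$ tuples is then guessed wrongly with probability at least $1-\max_sc_s/k\ge1/k$. Also, the entropy of $\sigma$ given $T^*$ is at least the sum of the entropies of the blocks, each conditioned on $T^*$ and all the other blocks. This sum is at least $\mathbb EF\cdot\log M$. □

### 4.5 Results for Correlated Tables

The protection in Theorem 4 relies on exact independence. For example, the next result applies to two values with densities $1$ and $1+\theta(x_1-\frac12)$, for any fixed small $\theta>0$.

**THEOREM 6** *Let $d\ge1$, and let the tuples be independent, with those of value $s$ drawn from a density $u_s$ on $[0,1]^d$. Suppose that for all $s\ne t$ we have $u_s\ne u_t$ almost everywhere on $\{u_s>0\}$. For every $\varepsilon>0$ there is $q$, depending on $\varepsilon$, $c$ and the densities, such that the attack of Section 4.2 makes $\mathcal G(T)$ $(\varepsilon n,q)$-inverted with probability tending to 1.*

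*Proof:* Let $\mu_s$ be the measure with density $u_s$. By Lemma 2, it suffices to find a fixed $\rho>0$ with $\Pr[b(\rho)>\varepsilon n/2]\to0$.

Suppose there is none. By the law of large numbers, we can then select tables $T_i$ of sizes $n_i\to\infty$ such that $b(1/i)>\varepsilon n_i/2$ and the empirical measure of each $X_s$ converges weakly to $\mu_s$. Along a subsequence, one pair $s\ne t$ accounts for at least $\varepsilon n_i/(2m^2)$ narrow blocks.

In $\mathcal G(T_i)$, choose a uniform block, a uniform tuple $x$ of value $s$ in it, and independently a uniform tuple $y$ of value $t$ in it. Let $\nu_i$ be the law of $(z,x,y)$, where $z$ is the centroid. Pass to a weak limit $\nu$, with support $\Gamma$. Under $\nu$, the laws of $x$ and $y$ are $\mu_s$ and $\mu_t$, and
$$\nu(x=y)\ge\varepsilon/(2m^2k^2)>0.\tag{11}$$

Two independent samples from $\nu_i$ come from different blocks with probability $1-1/n_i$. They then satisfy (3), both for $x$ and for $y$. These are closed conditions, so they hold for every two points of $\Gamma$.

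It follows that on $\Gamma$ the point $z$ determines both $x$ and $y$, and that the relations $\{(x,z)\}$ and $\{(y,z)\}$ are monotone. By Fact C, there is a Borel null set $N$ such that any $x\notin N$ determines $z$, and so does any $y\notin N$. Let
$$E=\{x\notin N:(z,x,x)\in\Gamma\text{ for some }z\}.$$

If $(z,x,y)\in\Gamma$ and either $x$ or $y$ lies in $E$, these uniqueness properties force $x=y$. Hence $\mu_s$ and $\mu_t$ agree on all Borel subsets of $E$. So $u_s=u_t$ almost everywhere on $E$, and the hypothesis gives $\mu_s(E)=0$. Then $\nu(x=y)\le\mu_s(E\cup N)=0$, contradicting (11). □

This proof uses only (3). It therefore holds for every algorithm whose output admits no improving exchange of two tuples.

## 5 Conclusion

The leakage observed by Fang and Chang does not need a designed table. With a fixed block histogram and the squared-error utility, the adversary's remaining entropy about a uniform table is $o(n)$ exactly when $d\le2$. In higher dimensions a constant fraction of the blocks stays hidden, but an arbitrarily small difference between the densities, present almost everywhere, removes this protection.

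Our results are asymptotic. The planar rate is slow, and the constant in Theorem 4 is small. We have not treated requirements that let the block histograms vary, or the utility that counts suppressed digits. It also remains open whether, for uniform planar data and $c=(1,1)$, a single region covers almost the whole table. If so, a typical participant could deduce almost every sensitive value from her own.
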